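\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\DP}{\Delta_{\mathrm{DP}}}
\newcommand{\KMV}{K_{\mathrm{MV}}}
\newcommand{\KF}{K_{\mathrm{fair}}}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\artanh}{artanh}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{The Optimal Fairness Exponent\\ of Crowdsourced Label Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When annotators are less reliable on some groups than on others, an aggregated label can be more unfair than the ground-truth. Existing guarantees bound this added unfairness by the error probability of the aggregation, so they decay with the number of votes at the Chernoff rate. We show that fairness can converge strictly faster than accuracy, and we determine its optimal rate. For binary labels and votes drawn from a pool whose skill depends arbitrarily on the item and is at least $(1+\gamma)/2$, we compute the exact exponent of the worst-case demographic parity gap added by the best accurate rule, for every $\gamma\in(0,1)$. The exponent is given by an explicit conformal map. It always exceeds that of Majority Vote, and the ratio tends to $\pi^2/4$ as $\gamma\to0$. The same ratio holds for a fixed panel of annotators with unequal skills. An optimal rule is obtained from a small linear program and needs neither the sensitive feature nor gold labels. No deterministic or monotone rule improves on the Chernoff rate.
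\end{abstract}

\section{Introduction}

Crowdsourcing replaces an expensive ground-truth label by several noisy votes and a rule that aggregates them. The noise is rarely uniform: annotators make more mistakes on some kinds of items, and these often concern particular demographic groups \citep{sap}. The aggregated label can then display a disparity that is absent from the ground-truth \citep{lazier}. Labeling more items does not remove this disparity. Collecting more votes per item does, and the basic question is how fast.

\citet{singer} gave the first answer. They proved that, with $R$ votes, the demographic parity gaps of Majority Vote and of the Bayesian Vote converge exponentially fast to the gap of the ground-truth. Their proof bounds the difference by the probability of a wrong label. When every vote is correct with probability $(1+\gamma)/2$, both of their exponents equal the Chernoff exponent
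\begin{equation}\label{eq:KMV}
\KMV(\gamma)=-\tfrac12\ln(1-\gamma^2).
\end{equation}
This exponent is optimal for accuracy, even if the skills are known. No choice of rule can therefore improve a fairness bound that is proved through the error probability.

Unfairness, however, comes from \emph{differences} between error probabilities, and these can be much smaller than the probabilities themselves. In this work we find out exactly how much smaller. We ask for a single rule that is accurate and adds as little disparity as possible, whatever the sensitive feature is and however the skills depend on it.

\paragraph{Contributions.}
\begin{itemize}
\item \emph{Optimal exponent:} For every $\gamma\in(0,1)$, the smallest achievable added gap is $\exp(-R\KF(\gamma)+o(R))$, with $\KF$ given in \eqref{eq:KF} (Theorem~\ref{thm:main}). The lower bound covers randomized rules that observe all the features. The matching rule sees only the number of positive votes.
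\item \emph{Separation from accuracy:} We have $\KF>\KMV$ for every $\gamma$, and $\KF/\KMV\to\pi^2/4$ as $\gamma\to0$ (Proposition~\ref{prop:compare}). This constant persists for annotators with arbitrary unequal skills (Theorem~\ref{thm:panel}). The Chernoff rate can be beaten while losing an arbitrarily small part of the accuracy exponent (Proposition~\ref{prop:accurate}), but not by a deterministic or monotone rule (Proposition~\ref{prop:barrier}).
\item \emph{Algorithm:} A linear program with $O(R)$ variables and constraints produces a rule with the optimal exponent, together with a fairness certificate valid at finite $R$ (Section~\ref{sec:algo}).
\end{itemize}

\subsection{Related work}

\paragraph{Crowdsourcing.}
The accuracy of aggregation in the model of \citet{dawid} is well understood. \citet{berend} analyze weighted majority votes, and \citet{gao} identify the optimal error exponent. Theorem~\ref{thm:main} is the counterpart of the latter result for fairness.

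\paragraph{Fairness.}
The closest work is \citet{singer}, whose setting we use and whose Proposition~3.2 is the best earlier rate that we know of. Their post-processing method, like the method of \citet{li}, is tuned to one population and one recorded sensitive feature, and can also correct an unfair ground-truth. Our goal is complementary. We control the disparity created by annotation, for all groups at once, in the spirit of subgroup fairness \citep{kearns}. Our bounds also apply to equalized odds \citep{hardt}.

\paragraph{Polynomial approximation.}
Our problem amounts to approximating a step function on $[-1,-\gamma]\cup[\gamma,1]$ by a polynomial of degree $R$ whose Bernstein coefficients lie in $[0,1]$. Without the constraint on the coefficients, the optimal exponent is $\artanh\gamma$; see \citet{eremenko} for sharp asymptotics. That exponent is of order $\gamma$, whereas ours is of order $\gamma^2$. The Bernstein polynomial of the step satisfies the constraint and gives $\KMV$; see, for example, \citet{malykhin}. If the number of votes is allowed to be random and unbounded, the step can be reproduced exactly by a Bernoulli factory \citep{keane,nacu}. Here the budget is fixed.

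Complex analysis was used to study linear programs with bounded coefficients by \citet{moitra} and \citet{polyanskiy}. Our proofs also borrow three classical techniques: the hodograph method for free boundaries \citep{polubarinova}, the discretization of logarithmic potentials \citep{saff}, and the saddle-point analysis of the signs of coefficients of large powers \citep{deangelis}.

\section{Problem Setting}

An item has features $X\in\mathcal X$, a sensitive feature $A\in\{0,1\}$ and a latent label $Y\in\{0,1\}$. We observe votes $\tilde Y_1,\dots,\tilde Y_R\in\{0,1\}$ that are independent given $(X,A,Y)$, with unknown skills
\[
p_r(x,a,y)=\PP(\tilde Y_r=y\mid X=x,A=a,Y=y).
\]
A \emph{population} is a law of $(X,A,Y)$ with $0<\PP(A=1)<1$, together with skill functions. Fix a margin $\gamma\in(0,1)$. We consider two classes of populations.
\begin{itemize}
\item \emph{Pool model:} $p_1=\dots=p_R\ge(1+\gamma)/2$. This describes annotators drawn independently from a large pool. The common value is the mean skill of the pool on the item, so individual annotators may be adversarial.
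\item \emph{Panel model:} each $p_r$ is a separate function with $p_r\ge(1+\gamma)/2$.
\end{itemize}
In both, the dependence on the item is arbitrary. We work in the pool model unless stated otherwise.

A \emph{rule} is a map $\phi:\{0,1\}^R\times\mathcal X\times\{0,1\}\to[0,1]$, and it outputs $\hat Y^\phi\sim\operatorname{Bernoulli}(\phi(\tilde Y_{1:R},X,A))$. It is a \emph{counting rule} if it depends only on $\sum_r\tilde Y_r$. Its \emph{error on an item} is $\PP(\hat Y^\phi\ne Y\mid X=x,A=a,Y=y)$, and $\Err(\phi)$ is the supremum of this error over items and populations. The demographic parity gap of a binary variable $Z$ is
\[
\DP(Z)=|\PP(Z=1\mid A=1)-\PP(Z=1\mid A=0)|.
\]

\begin{definition}[Added gap]
The added gap of a rule, and its optimal value at error level $\delta$, are
\[
\Gamma(\phi)=\sup_{\text{populations}}\bigl[\DP(\hat Y^\phi)-\DP(Y)\bigr],
\qquad
\Gamma_R^*(\gamma,\delta)=\inf\{\Gamma(\phi):\Err(\phi)\le\delta\}.
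\]
\end{definition}

Thus $\phi$ turns any $\varepsilon$-fair ground-truth into an $(\varepsilon+\Gamma(\phi))$-fair label. The constraint $\delta<1/2$ excludes rules that ignore the votes.

\paragraph{Rules as polynomials.}
Fix $x_0\in\mathcal X$. The \emph{response} $F(z)$ of a rule is its probability of returning $1$ when $(X,A)=(x_0,1)$ and the votes are independent $\operatorname{Bernoulli}((1+z)/2)$. We have
\begin{equation}\label{eq:response}
F(z)=\sum_{j=0}^R\psi_j\binom Rj\Bigl(\frac{1+z}2\Bigr)^j\Bigl(\frac{1-z}2\Bigr)^{R-j},
\end{equation}
where the \emph{Bernstein coefficient} $\psi_j\in[0,1]$ is the mean of $\phi(\cdot,x_0,1)$ over vote vectors with $j$ ones. Items with $Y=1$ have $z\in[\gamma,1]$, and items with $Y=0$ have $z\in[-1,-\gamma]$. Let $E$ be the union of these two intervals.

\begin{lemma}\label{lem:reduction}
\textup{(i)} In either model, suppose that the error of $\phi$ on every item is within $\eta$ of $\delta\in[0,1/2)$. Then every population satisfies
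\[
|\DP(\hat Y^\phi)-(1-2\delta)\DP(Y)|\le2\eta .
\]
In particular, $\Gamma(\phi)\le2\eta$.

\textup{(ii)} The response of any rule stays within $\Gamma(\phi)$ of a constant on each interval of $E$, and $F(1)-F(-1)\ge1-2\Err(\phi)$.
\end{lemma}

The proof is in Appendix~\ref{app:basic}. It shows that both bounds on $\Gamma$ also hold for the worst-case equalized odds gap, so all the exponents below apply to that criterion too.

\section{Theoretical Analysis}

Majority Vote satisfies $\Err\le e^{-R\KMV}$ by Chernoff's bound, hence $\Gamma\le2e^{-R\KMV}$. We first observe that the familiar kinds of rules do no better. Let
\[
e_R=\PP\bigl(\operatorname{Bin}(R,\tfrac{1+\gamma}2)<R/2\bigr)=e^{-R\KMV(\gamma)+O(\ln R)}.
\]

\begin{proposition}\label{prop:barrier}
Every rule has $\Err(\phi)\ge e_R/2$. If $\Err(\phi)\le\delta<1/2$ and $\phi$ is deterministic, or is nondecreasing in each vote, or always follows a unanimous vote, then $\Gamma(\phi)\ge(1-2\delta)e_R/4$.
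\end{proposition}

We now define the optimal exponent. For $h,k\in(0,1)$ and $v\in[0,1]$, set
\begin{equation}\label{eq:alpha}
\alpha(v)=\frac2\pi\int_0^h\artanh\Biggl(v\sqrt{\frac{h^2-t^2}{h^2-k^2t^2}}\Biggr)\frac{dt}{1-t^2}.
\end{equation}

\begin{lemma}\label{lem:parameters}
For every $\gamma\in(0,1)$ there are $h,k\in(0,1)$ such that $\alpha(1)=\pi/2$ and $\alpha(k)=\arccos\gamma$.
\end{lemma}

For such a pair, put
\begin{equation}\label{eq:KF}
\KF(\gamma)=h\int_k^1\sqrt{\frac{1-v^2}{v^2-k^2}}\;\alpha'(v)\,dv .
\end{equation}
The next theorem is proved for any such pair, so the value depends only on $\gamma$.

\begin{theorem}[Optimal Fairness Exponent]\label{thm:main}
For every $\gamma\in(0,1)$ and $\delta\in(0,1/2)$,
\[
\lim_{R\to\infty}-\frac1R\ln\Gamma_R^*(\gamma,\delta)=\KF(\gamma).
\]
More precisely:
\begin{enumerate}
\item[\textup{(a)}] Let $c>\KF(\gamma)$ and $\delta<1/2$. For all large $R$, every rule with $\Err(\phi)\le\delta$ has $\Gamma(\phi)>e^{-cR}$.
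\item[\textup{(b)}] Let $0<c<\KF(\gamma)$. There is $\kappa>0$ such that, for all large $R$ and all $\delta\in[e^{-\kappa R},1/2)$, some counting rule has error within $e^{-cR}$ of $\delta$ on every item.
\end{enumerate}
\end{theorem}

The limit follows from (a), from (b) applied with $\delta/2$, and from Lemma~\ref{lem:reduction}(i).

\begin{proposition}\label{prop:compare}
For every $\gamma\in(0,1)$ we have $\KF(\gamma)>\KMV(\gamma)$. As $\gamma\to0$,
\[
\KF(\gamma)\sim\frac{\pi^2\gamma^2}{8},\qquad\text{so that}\qquad\frac{\KF(\gamma)}{\KMV(\gamma)}\to\frac{\pi^2}4 .
\]
\end{proposition}

\paragraph{Interpretations.}
As $\varepsilon\to0$, an added gap of at most $\varepsilon$ costs $(1+o(1))\ln(1/\varepsilon)/\KF(\gamma)$ votes per item. For weak annotators this is about $41\%$ of what Majority Vote needs. The exponent does not depend on the error level $\delta$, and access to the sensitive feature does not improve it. Since the rule in (b) ignores the features, its guarantee holds simultaneously for all groups defined by them, including groups that nobody recorded.

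The gain comes from cancellation. The error of Majority Vote decreases as the item gets easier, so its variation across items is as large as the error itself. The new rule has small nonmonotone corrections that hold its error near $\delta$ over the whole range of skills.

\paragraph{Idea of the proof.}
Under the substitution $z=\cos\omega$, bounded Bernstein coefficients correspond, up to polynomial factors, to the growth condition $R^{-1}\ln|F'|\le\ln\cosh(\Im\omega)$. Fairness asks $F'$ to be exponentially small on $E$. Accuracy forbids it to be exponentially small on all of $[-1,1]$. This is an obstacle problem for subharmonic functions. Lowering the function on $E$ detaches it from the obstacle on two regions of the plane, and the optimal exponent is reached when these regions touch at $z=0$. The map \eqref{eq:alpha} parametrizes one region at that moment (Appendix~\ref{app:potential}). Part (a) then follows from the maximum principle (Appendix~\ref{app:converse}). For part (b), we turn the solution into a polynomial and show that its powers have almost nonnegative Bernstein coefficients (Appendix~\ref{app:construction}).

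\paragraph{Annotators with unequal skills.}
A rule built on cancellation might be expected to fail once the votes are not identically distributed. For weak annotators, the full gain survives. Let $\Gamma_R^{\mathrm{panel}}$ be defined as $\Gamma_R^*$, with both $\Gamma$ and $\Err$ taken over the panel model.

\begin{theorem}\label{thm:panel}
For every $\delta\in(0,1/2)$, the lower and upper limits of $-R^{-1}\ln\Gamma_R^{\mathrm{panel}}(\gamma,\delta)$ as $R\to\infty$ are both $(\pi^2/4+o(1))\KMV(\gamma)$ as $\gamma\to0$. This rate is achieved by counting rules.
\end{theorem}

\paragraph{Nearly optimal accuracy.}
Theorem~\ref{thm:main}(b) allows an exponentially small error, with some exponent $\kappa$. A strict gain in fairness remains possible for every accuracy exponent below the optimal one.

\begin{proposition}\label{prop:accurate}
For every $\kappa\in(0,\KMV(\gamma))$ there is $c>\KMV(\gamma)$ such that, for all large $R$, some counting rule satisfies $\Err(\phi)\le e^{-\kappa R}$ and $\Gamma(\phi)\le e^{-cR}$.
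\end{proposition}

These two results are proved in Appendices~\ref{app:panel} and~\ref{app:accurate}.

\section{The FlatVote Aggregation Algorithm}\label{sec:algo}

The conformal map is needed only for the analysis. Given $R$, $\gamma$ and $\delta\in(0,1/2)$, the following procedure computes a rule before any data are collected.

\begin{enumerate}
\item Let $z_i=\frac{1+\gamma}2+\frac{1-\gamma}2\cos\frac{(2i-1)\pi}{4R}$ for $i=1,\dots,2R$.
\item With $F$ as in \eqref{eq:response}, minimize $\eta$ over $\psi_0,\dots,\psi_R\in[0,1]$ subject to
\[
|F(z_i)-(1-\delta)|\le\eta,\qquad|F(-z_i)-\delta|\le\eta\qquad(i=1,\dots,2R).
\]
\item On an item with $j$ positive votes, return $1$ with probability $\psi_j$.
\end{enumerate}

\begin{proposition}
Let $\eta_R$ be the value of this linear program. For every $R$, the resulting rule has $\Err\le\delta+\sqrt2\,\eta_R$ and $\Gamma\le2\sqrt2\,\eta_R$. Moreover, $-R^{-1}\ln\eta_R\to\KF(\gamma)$.
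\end{proposition}

\begin{proof}
A polynomial of degree at most $R$ that is bounded by $\eta$ at the $m>R$ Chebyshev nodes of an interval is bounded by $\eta/\cos(\pi R/(2m))$ on that interval \citep{ehlich}. Taking $m=2R$ and applying Lemma~\ref{lem:reduction}(i) gives the two bounds. Theorem~\ref{thm:main}(b) provides a feasible point with $\eta=e^{-cR}$ for each $c<\KF$ and all large $R$. In particular $\eta_R\to0$, and Theorem~\ref{thm:main}(a) gives the matching lower bound on $\eta_R$.
\end{proof}

\section{Conclusion}

We determined the optimal rate at which additional votes remove the unfairness created by annotation. It is strictly faster than the optimal rate for accuracy, by a factor that tends to $\pi^2/4$ for weak annotators, and it is attained without features or gold labels. The exponents are asymptotic in $R$, and we make no claim about the size of the gain for small crowds. Three questions remain open: the exact exponent of the panel model at fixed $\gamma$, the full trade-off between the accuracy and fairness exponents, and the multi-class case.

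\section*{Impact Statement}

The rules studied here equalize errors partly by making them: they err with probability close to $\delta$ even on items where the crowd is unanimous. Proposition~\ref{prop:barrier} shows that such errors are necessary to beat Majority Vote. This suits the construction of datasets, where a known uniform noise level can be corrected downstream. It is harder to justify when each label is a decision about a person. The guarantees also require the crowd to be better than chance on every item, and they do not repair an unfair ground-truth.

\appendix

\section{From fairness to Bernstein coefficients}\label{app:basic}

\begin{proof}[Proof of Lemma~\ref{lem:reduction}]
(i) The hypothesis says that $|\PP(\hat Y^\phi=1\mid X,A,Y)-\delta-(1-2\delta)Y|\le\eta$. Take expectations given $A=1$ and given $A=0$, and subtract. Conditioning also on $Y$ bounds the equalized odds gap by $2\eta$.

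(ii) Take $X=x_0$ and $Y$ constant, with $A$ uniform. Then $\DP(Y)=0$, and $\DP(\hat Y^\phi)$ coincides with the equalized odds gap. Fix the skill in group $0$ and vary it in group $1$. This shows that, on the interval of $E$ corresponding to $Y$, the response is within $\Gamma(\phi)$ of the constant $\PP(\hat Y^\phi=1\mid A=0)$. Finally, $1-F(1)$ and $F(-1)$ are errors on items.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:barrier}]
Let $B\sim\operatorname{Bin}(R,(1+\gamma)/2)$. By \eqref{eq:response},
\[
1-F(\gamma)+F(-\gamma)\ge\sum_j\min\{\PP(B=j),\PP(B=R-j)\}\ge e_R,
\]
which gives the bound on $\Err$. By Lemma~\ref{lem:reduction}(ii),
\[
4\Gamma(\phi)\ge T:=F(1)-F(\gamma)+F(-\gamma)-F(-1).
\]
A deterministic rule with $\Err<1/2$ follows unanimous votes. A rule that follows unanimous votes has $F(1)=1$ and $F(-1)=0$, so $T\ge e_R$. For a monotone rule the $\psi_j$ are nondecreasing, and summation by parts gives
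\[
T=\sum_{j=0}^{R-1}(\psi_{j+1}-\psi_j)\bigl[\PP(B\le j)+\PP(B\le R-1-j)\bigr]\ge(\psi_R-\psi_0)e_R\ge(1-2\delta)e_R.\qedhere
\]
\end{proof}

All our constructions end with the following step.

\begin{lemma}\label{lem:rule}
Let $\delta\in(0,1/2)$. Suppose that $F$ has the form \eqref{eq:response} with $\psi_j\in[-\delta,1+\delta]$, and that $|F(z)-\ind\{z>0\}|\le\eta$ on $E$. Then $j\mapsto\delta+(1-2\delta)\psi_j$ is a counting rule whose error on every item is within $\eta$ of $\delta$.
\end{lemma}

\begin{proof}
Its values lie in $[0,1]$, and its response is $\delta+(1-2\delta)F$.
\end{proof}

The Bernstein coefficients of degree $N$ of a polynomial on an interval $I=[l,r]$ are its coordinates in the basis $\binom Nj(z-l)^j(r-z)^{N-j}/(r-l)^N$. The default interval is $[-1,1]$. For $z\in\C$ put
\[
Q_I(z)=\ln\frac{|z-l|+|z-r|}{r-l},\qquad Q=Q_{[-1,1]}.
\]
The quantity $e^{Q_I(z)}$ is the $\ell^1$ norm of the barycentric coordinates of $z$ with respect to $l$ and $r$. Hence $Q_I\ge0$, and $Q_I\le Q_{I'}$ whenever $I'\subset I$. We also have
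\begin{equation}\label{eq:Q}
\max\{\ln|z|,\tfrac12\ln|1-z^2|\}\le Q(z)\le\tfrac12|z|^2,\qquad Q(\cos\omega)=q(\omega):=\ln\cosh(\Im\omega).
\end{equation}
The inequalities follow from the triangle inequality and the inequalities between the geometric, arithmetic and quadratic means. The identity follows from $|1\pm\cos\omega|=\cosh(\Im\omega)\pm\cos(\Re\omega)$.

\begin{lemma}\label{lem:cauchy}
Let $G$ have Bernstein coefficients $b_0,\dots,b_N$ on $I=[l,r]$. Then $|G|\le e^{NQ_I}\max_j|b_j|$ on $\C$, and
\[
|b_j|\le(N+1)\sup\bigl\{|G(z)|e^{-NQ_I(z)}:(N-j)|z-l|=j|z-r|\bigr\}.
\]
For $I=[-1,1]$, every $z$ in this set satisfies $|z|\ge|2j/N-1|$.
\end{lemma}

\begin{proof}
The first bound is the triangle inequality. The second is clear for $j\in\{0,N\}$. Otherwise put $w=(z-l)/(r-z)$, so that
\[
(1+w)^NG(z)=\sum_jb_j\binom Njw^j,\qquad e^{Q_I(z)}=\frac{1+|w|}{|1+w|}.
\]
Apply Cauchy's estimate on $|w|=j/(N-j)$, and use $\PP(\operatorname{Bin}(N,j/N)=j)\ge1/(N+1)$. For the last claim, $|2j/N-1|=\bigl||z+1|-|z-1|\bigr|/(|z+1|+|z-1|)\le|z|$.
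\end{proof}

\section{The extremal potential}\label{app:potential}

From here on, $x$ and $y$ denote the real and imaginary parts of $\omega$. We use standard facts about subharmonic functions, all found in \citet{ransford}: the maximum principle, gluing, the Riesz decomposition, and the removability of isolated points for continuous subharmonic functions.

\subsection{Choice of the parameters}

\begin{proof}[Proof of Lemma~\ref{lem:parameters}]
Substituting $t=h\tau$ in \eqref{eq:alpha} gives
\begin{equation}\label{eq:scaled}
\alpha(v)=\frac{2h}\pi\int_0^1\frac{\artanh(v\,r(\tau))}{1-h^2\tau^2}\,d\tau,\qquad r(\tau)=\sqrt{\frac{1-\tau^2}{1-k^2\tau^2}}.
\end{equation}
Thus $\alpha(1)$ is finite, continuous in $(h,k)$, strictly increasing in $h$, and tends to $0$ as $h\to0$. Its limit as $h\to1$ is strictly larger than
\[
\frac2\pi\int_0^1\frac{\artanh\sqrt{1-\tau^2}}{1-\tau^2}\,d\tau=\frac2\pi\int_0^\infty\frac{s}{\sinh s}\,ds=\frac\pi2 ,
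\]
where $\tau=1/\cosh s$. So $\alpha(1)=\pi/2$ has a unique solution $h(k)\in(0,1)$, which is continuous in $k$.

Along this curve, $\gamma(k):=\cos\alpha(k)\in(0,1)$ is continuous. Convexity of $\artanh$ gives $\alpha(k)\le k\pi/2$, so $\gamma(k)\to1$ as $k\to0$. As $k\to1$, we have $\int_0^1\artanh r\,d\tau\to\infty$, so $h(k)\to0$.

To study this last limit, parametrize $v\in(k,1]$ by $\sigma=\sqrt{(1-v^2)/(v^2-k^2)}$. Then
\[
v^2=\frac{1+k^2\sigma^2}{1+\sigma^2},\qquad-\frac{dv}{d\sigma}=\frac{(1-k^2)\sigma}{v(1+\sigma^2)^2},\qquad1-v^2r^2=\frac{(1-k^2)(\sigma^2+\tau^2)}{(1+\sigma^2)(1-k^2\tau^2)}.
\]
Differentiating \eqref{eq:scaled} and using $\arcsin\gamma=\alpha(1)-\alpha(k)$, we obtain
\[
\arcsin\gamma=\frac{2h}\pi\int_0^1\!\!\int_0^\infty\frac{m_k\,d\sigma\,d\tau}{1-h^2\tau^2},\qquad
\KF=\frac{2h^2}\pi\int_0^1\!\!\int_0^\infty\frac{\sigma\,m_k\,d\sigma\,d\tau}{1-h^2\tau^2},
\]
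where
\[
m_k=\frac{\sigma}{\sigma^2+\tau^2}\sqrt{\frac{(1-\tau^2)(1-k^2\tau^2)}{(1+\sigma^2)(1+k^2\sigma^2)}}.
\]
For $k\ge1/2$ we have $m_k\le2\sigma/((1+\sigma^2)(\sigma^2+\tau^2))$, and this bound is integrable even after multiplication by $1+\sigma$. The pointwise limit is $m_1=\frac\sigma{\sigma^2+\tau^2}-\frac\sigma{1+\sigma^2}$, for which
\[
\int_0^\infty m_1\,d\sigma=\ln\frac1\tau,\qquad\int_0^\infty\sigma m_1\,d\sigma=\frac\pi2(1-\tau).
\]
By dominated convergence,
\begin{equation}\label{eq:asymptotics}
\gamma(k)\sim\frac{2h}\pi,\qquad\KF\sim\frac{h^2}2\qquad(k\to1).
\end{equation}
In particular $\gamma(k)\to0$, and the intermediate value theorem concludes the proof.
\end{proof}

\subsection{Solution of the obstacle problem}

Fix $\gamma$ and a pair $(h,k)$ from Lemma~\ref{lem:parameters}. Write
\[
K=\KF(\gamma),\qquad\alpha_0=\arccos\gamma,\qquad J=[-\alpha_0,\alpha_0],\qquad H=\artanh h .
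\]

\begin{lemma}\label{lem:potential}
There are a domain $\Omega\subset\{|x|<\pi/2,\ |y|<H\}$ containing $(-\pi/2,\pi/2)$ and a continuous subharmonic function $u$ on $\C$ such that:
\begin{enumerate}
\item[\textup{(i)}] $u=q$ outside $\Omega$, $u=-K$ on $J$, and $u$ is harmonic on $\Omega\setminus J$;
\item[\textup{(ii)}] $u(x+iy)$ is even in $x$, even in $y$, and nondecreasing in $|x|$; in particular $u\le q$;
\item[\textup{(iii)}] $u<0$ on $(-\pi/2,\pi/2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: $\alpha$ is a conformal map.}
For $s\ge1$ let
\[
t(s)=h\sqrt{\frac{s^2-1}{s^2-k^2}},\qquad f(s)=\artanh t(s).
\]
The function $f$ increases from $0$ to $H$. Substituting $t=t(s)$ in \eqref{eq:alpha} gives
\begin{equation}\label{eq:alpha2}
\alpha(v)=\frac2\pi\int_1^\infty\artanh(v/s)\,f'(s)\,ds .
\end{equation}
This defines an odd analytic function on $D=\C\setminus\{v\in\R:|v|\ge1\}$. Like $\artanh$, it commutes with conjugation and maps each open quadrant into itself. Also $|\Im\alpha|<H$. A direct computation gives
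\begin{equation}\label{eq:rho}
\rho:=\sqrt{s^2-1}\,f'(s)=\frac{s}{\sqrt{s^2-k^2}}\cdot\frac{h(1-k^2)}{(1-h^2)s^2+h^2-k^2}.
\end{equation}
Both factors are positive, bounded and decreasing for $s\ge1$. Regard $\rho$ as a function of $\sigma=\sqrt{s^2-1}$; it decreases to $0$. Then $\alpha'(v)=\frac2\pi\int_0^\infty\rho\,d\sigma/(\sigma^2+1-v^2)$.

The sine maps the strip $S=\{|\Re\lambda|<\pi/2\}$ conformally onto $D$. For $\beta(\lambda)=\alpha(\sin\lambda)$, integration by parts gives
\begin{equation}\label{eq:beta}
\beta'(\lambda)=\frac2\pi\int_0^\infty\arctan\Bigl(\frac\sigma{\cos\lambda}\Bigr)\,(-\rho'(\sigma))\,d\sigma .
\end{equation}
On $S$ we have $\Re\cos\lambda>0$, so $\Re\beta'>0$. Integrating $\beta'$ along segments of the convex set $S$ shows that $\beta$ is injective. Put $\Omega=\beta(S)=\alpha(D)$. It contains $\alpha((-1,1))=(-\pi/2,\pi/2)$.

If $\Re\lambda>0$ and $\Im\lambda>0$, then $\sigma/\cos\lambda$ lies in the first quadrant, so $\Im\beta'>0$. Hence $\Re\beta$ decreases as $\Im\lambda$ increases, and $\Re\beta(\lambda)<\beta(\Re\lambda)<\pi/2$. By symmetry, $\Omega\subset\{|x|<\pi/2\}$.

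\emph{Step 2: the boundary of $\Omega$.}
Let $D_+$ be the open first quadrant. By \eqref{eq:rho}, $f'(s)$ is $O((s-1)^{-1/2})$ near $1$ and $O(s^{-3})$ near $\infty$. The kernel in \eqref{eq:alpha2} has only a logarithmic singularity, so the integrands are uniformly integrable. Therefore $\alpha$ extends continuously to $\overline{D_+}\cup\{\infty\}$, with $\alpha(1)=\pi/2$ and $\alpha(\infty)=iH$.

The boundary value of $\Im\artanh$ from above is $0$ on $(0,1)$ and $\pi/2$ on $(1,\infty)$. Thus
\[
\Im\alpha(s)=f(s),\qquad\Re\alpha(s)>0\qquad(1<s<\infty).
\]
Since $f$ is real analytic there, Schwarz reflection applied to $\alpha-if$ continues $\alpha$ across $(1,\infty)$, and $\Im\alpha'=f'>0$ on this interval. It follows that $\partial\Omega$ is a Jordan curve. It consists of the regular analytic arc $\alpha((1,\infty))$, its three mirror images, and the points $\pm\pi/2,\pm iH$. A horizontal line meets it at most twice.

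\emph{Step 3: definition of $u$.}
For $v\in D_+$ put
\[
\xi(v)=h\sqrt{\frac{1-v^2}{v^2-k^2}},\qquad u(\alpha(v))=-K+\Re\int_k^v\xi\,\alpha' ,
\]
with the principal square root. The radicand lies in the lower half-plane, so $\Re\xi>0$. The function $u$ is harmonic on $\alpha(D_+)$, with $u_x-iu_y=\xi$. It extends continuously to the closure. Indeed, the singularity of $\xi$ at $k$ is integrable. Near $1$ and $\infty$ one integrates by parts, using the continuity of $\alpha$ and the respective bounds $\xi'=O(|v-1|^{-1/2})$ and $\xi'=O(|v|^{-3})$. On $\partial D_+$ we find the following.
\begin{itemize}
\item On $(0,k)$, $\xi$ is imaginary and $\alpha'$ is real. So $u=-K$ on $[0,\alpha_0]$.
\item On $(k,1)$, $\xi>0$. So $u_y=0$ and $u_x>0$ on $(\alpha_0,\pi/2)$, and $u(\pi/2)=0$ by \eqref{eq:KF}.
\item On the positive imaginary axis, $\xi$ is imaginary. So $u_x=0$ on $(0,iH)$.
\item On $(1,\infty)$, $\xi(s)=-it(s)=-i\tanh(\Im\alpha(s))$. So $\nabla u=\nabla q$ along the arc $\alpha((1,\infty))$. Since $u(\pi/2)=q(\pi/2)$, we also have $u=q$ along it.
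\end{itemize}
Extend $u$ to $\overline\Omega$ evenly in $x$ and $y$, and set $u=q$ outside. The result is continuous. The vanishing normal derivatives make it harmonic across the axes in $\Omega\setminus J$. This proves (i) and (iii). For $x,y>0$ we have $u_x=\Re\xi>0$ in $\Omega$ and $u_x=0$ outside $\overline\Omega$, which proves (ii).

\emph{Step 4: subharmonicity.}
The function $q$ is convex, hence subharmonic. Along the four open arcs of $\partial\Omega$, the inner and outer functions are smooth and have equal values and gradients. By Green's formula, the distributional Laplacian of $u$ has no mass on these arcs, so $u$ is subharmonic near them. Their four endpoints are removable. Finally, the minimum principle on $\Omega\setminus J$ gives $u\ge-K$, so the sub-mean inequality holds at each point of $J$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:compare}}

The function $\gamma(k)$ is continuous and positive on $(0,1)$, and tends to $1$ at $0$. So $\gamma\to0$ forces $k\to1$, and \eqref{eq:asymptotics} gives $\KF\sim\pi^2\gamma^2/8$. By \eqref{eq:KMV}, $\KMV\sim\gamma^2/2$.

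For the strict inequality, suppose that $K\le\KMV$. The function $w=u-\ln|\sin\omega|$ is harmonic on the connected set $\Omega\setminus J$. It is nonnegative on $\partial\Omega$, because $|\sin\omega|\le\cosh y$. It is nonnegative on $J$, because there $|\sin\omega|\le\sqrt{1-\gamma^2}=e^{-\KMV}$. It is unbounded near $0$. Hence $w>0$ on $\Omega\setminus J$.

Apply Harnack's inequality to $w\circ\beta$ in a small disc of $S$ tangent to $\partial S$ at $\pi/2$. It shows that $w(\beta(\pi/2-\epsilon))/\epsilon$ is bounded below by a positive constant as $\epsilon\downarrow0$. On the other hand, $\beta'$ is bounded on $(-\pi/2,\pi/2)$ by \eqref{eq:beta}, and $\xi(\sin\lambda)=O(\cos\lambda)$ as $\lambda\uparrow\pi/2$. So $u$ and $\ln\sin\omega$ are both $O(\epsilon^2)$ at $\omega=\beta(\pi/2-\epsilon)$. This is a contradiction. \qed

\section{Proof of Theorem~\ref{thm:main}(a)}\label{app:converse}

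Let $c>K$, and suppose that $\Err(\phi)\le\delta$ and $\Gamma(\phi)\le e^{-cR}$. Put $C_R=2R^2/(1-\gamma)$. By Lemma~\ref{lem:reduction}(ii) and Markov's inequality for polynomials, $|F'|\le C_Re^{-cR}$ on $[\gamma,1]$.

By the Bernstein--Walsh inequality, $|F'|\le C_Re^{R(G-c)}$ on $\C$, where $G$ is the Green function of $\C\setminus[\gamma,1]$ with pole at infinity. The function $G$ is continuous and vanishes on $[\gamma,1]$. So there is $s\in(0,\pi/2-\alpha_0)$, depending only on $c$ and $\gamma$, such that
\begin{equation}\label{eq:small}
|F'|\le C_Re^{-KR}\qquad\text{on }[\cos(\alpha_0+s),1].
\end{equation}
The Bernstein coefficients of $F'$ are $\frac R2(\psi_{j+1}-\psi_j)$. Lemma~\ref{lem:cauchy} therefore gives $|F'|\le C_Re^{RQ}$ on $\C$.

Consider the subharmonic function
\[
g(\omega)=\frac1R\ln\frac{|F'(\cos(\omega+s))|}{C_R}.
\]
Since $q$ is invariant under real translations, \eqref{eq:Q} gives $g\le q=u$ on $\partial\Omega$. By \eqref{eq:small}, $g\le-K=u$ on $J$. The maximum principle on $\Omega\setminus J$ yields $g\le u$ on $\Omega$.

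By Lemma~\ref{lem:potential}(iii), $u\le-\kappa$ on $[-s,\pi/2-s]$ for some $\kappa>0$ that depends only on $c$ and $\gamma$. As $\omega$ ranges over this interval, $\cos(\omega+s)$ ranges over $[0,1]$. Hence $|F'|\le C_Re^{-\kappa R}$ on $[0,1]$. The same argument applied to $F(-z)$ covers $[-1,0]$. Thus
\[
1-2\delta\le F(1)-F(-1)\le2C_Re^{-\kappa R},
\]
which is false for large $R$. \qed

\section{Proof of Theorem~\ref{thm:main}(b)}\label{app:construction}

\begin{definition}
A \emph{peak polynomial of order $d$} is a real even polynomial $P$ of degree at most $d$ such that $P(0)=1$ and, for some $c_0>0$,
\begin{equation}\label{eq:peak}
\frac1d\ln|P(z)|\le Q(z)-c_0\min\{|z|^2,1\}\qquad(z\in\C).
\end{equation}
\end{definition}

\subsection{From the potential to a polynomial}

\begin{lemma}\label{lem:peak}
For every $c<K$ there is a peak polynomial $P$, of some order $d$, with $|P|\le e^{-cd}$ on $E$.
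\end{lemma}

\begin{proof}
\emph{Step 1: separate the two regions.}
Choose $s\in(0,\pi/2-\alpha_0)$ with $u(\alpha_0+s)<-c$. By Lemma~\ref{lem:potential},
\[
\max\{u(\omega+s),u(\omega-s)\}=u(|x|+s+iy)
\]
is subharmonic and at most $q$. It is less than $-c$ on $J$, and it equals $q$ when $|x|\ge\pi/2-s$ or $|y|\ge H$. Restrict it to $|x|\le\pi/2$ and extend it with period $\pi$. For $|y|\ge H+1$, replace $\ln\cosh|y|$ by its tangent line at $H+1$. Both operations preserve subharmonicity and the bound by $q$.

The resulting function is even and $\pi$-periodic, so it equals $V_0(\cos\omega)$ for a continuous function $V_0$ on $\C$. This function is subharmonic, the points $\pm1$ being removable. It is invariant under $z\mapsto-z$ and $z\mapsto\bar z$, and
\[
V_0\le Q\ \text{ on }\C,\qquad V_0=Q\ \text{ near }0,\qquad V_0<-c\ \text{ on }E .
\]
For large $|z|$ it is harmonic and equals $\mu\ln|z|+O(1)$, where $\mu=\tanh(H+1)<1$.

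\emph{Step 2: make it harmonic near $0$.}
Let $\ell(z)=\frac14\ln|1-z^2|$. Since $Q(z)=\frac12(\Im z)^2+O(|z|^4)$, we have $Q-\ell=\frac14|z|^2+O(|z|^4)$. Choose $r_0\in(0,\gamma)$ such that $V_0=Q$ and $Q-\ell\ge|z|^2/8$ for $|z|\le r_0$. Put $c_0=r_0^2/32$ and
\[
V=\begin{cases}\max\{V_0-2c_0,\ \ell\}&\text{if }|z|\le r_0,\\ V_0-2c_0&\text{otherwise.}\end{cases}
\]
Near $|z|=r_0$ the first term of the maximum is the larger, so $V$ is continuous and subharmonic. It equals $\ell$ near $0$, it is less than $-c$ on $E$, and
\begin{equation}\label{eq:V}
V\le Q-2c_0\min\{|z|^2,1\}\qquad\text{on }\C.
\end{equation}
Its Riesz measure $\nu$ has mass $\mu$, has both symmetries, and is supported on a compact set not containing $0$. We have
\[
V(z)=\int\ln|1-z/\zeta|\,d\nu(\zeta),
\]
because the difference of the two sides is harmonic and bounded on $\C$ and vanishes at $0$.

\emph{Step 3: discretize.}
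Choose points $\zeta_1,\zeta_2,\dots$ in the support of $\nu$ whose empirical measures converge weakly to $\nu/\mu$. Let
\[
P_d(z)=\prod_{i\le\mu d/4}\Bigl(1-\frac{z^2}{\zeta_i^2}\Bigr)\Bigl(1-\frac{z^2}{\bar\zeta_i^{\,2}}\Bigr),\qquad V_d=\frac1d\ln|P_d|.
\]
Then $P_d$ is real and even, has degree at most $\mu d$, and satisfies $P_d(0)=1$. Its zero-counting measure divided by $d$ converges weakly to $\nu$. We check \eqref{eq:peak} for large $d$ in three regions.

On a fixed small disc about $0$, the functions $V_d-V$ are harmonic and even, vanish at $0$, and tend to $0$ uniformly. So $|V_d-V|\le c_0|z|^2$ on a fixed smaller disc, and \eqref{eq:V} applies.

For large $|z|$, we have $V_d\le\mu\ln|z|+O(1)$ uniformly in $d$, while $Q\ge\ln|z|$. So $V_d\le Q-c_0$ outside a fixed disc.

On any compact set, $V_d\le V+o(1)$ uniformly. Indeed, if $z_d\to z$, truncating the logarithm from below gives $\limsup V_d(z_d)\le V(z)$, and $V$ is continuous. With \eqref{eq:V}, this covers the remaining annulus. It also gives $V_d\le-c$ on $E$.
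\end{proof}

\subsection{From the polynomial to a rule}

\begin{lemma}\label{lem:powers}
Let $P$ be a peak polynomial of order $d$. For even $n$, put $N=nd$ and
\[
F_n(z)=\int_{-1}^zP^n\Big/\int_{-1}^1P^n .
\]
There is $\kappa'>0$ such that, for all large even $n$, the Bernstein coefficients of degree $N+1$ of $F_n$ lie in $[-e^{-\kappa'N},1+e^{-\kappa'N}]$, and $|F_n'|\le(N+1)|P|^n$ on $\C$.
\end{lemma}

\begin{proof}
Let $b_0,\dots,b_N$ be the Bernstein coefficients of $P^n$. Lemma~\ref{lem:cauchy} and \eqref{eq:peak} give
\begin{equation}\label{eq:tail}
|b_j|\le(N+1)\exp\bigl(-c_0N(2j/N-1)^2\bigr).
\end{equation}
We show next that the central coefficients are positive. The real polynomial $g(w)=(1+w)^dP(\frac{w-1}{w+1})$ satisfies $g(w)^n=\sum_jb_j\binom Njw^j$ and $g(1)=2^d$. By \eqref{eq:peak},
\begin{equation}\label{eq:circle}
|g(e^{i\vartheta})|\le g(1)\exp\bigl(-dc_0\sin^2(\vartheta/2)\bigr).
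\end{equation}
The function $\Lambda(\lambda)=\ln g(e^\lambda)$ is analytic near $0$ and real for real $\lambda$. Since $P$ is even, $\Lambda'(0)=d/2$. By \eqref{eq:circle}, $\Lambda''(0)>0$. Hence there are $\lambda_0,c_1>0$ such that
\[
\Lambda''(\lambda)\ge c_1,\qquad|g(e^{\lambda+i\vartheta})|\le g(e^\lambda)e^{-c_1\vartheta^2}\qquad(-\lambda_0\le\lambda\le\lambda_0,\ |\vartheta|\le\pi).
\]
The second bound follows from Taylor's formula for small $\vartheta$, and from \eqref{eq:circle} and compactness for the other $\vartheta$.

For some fixed $\epsilon>0$, every $j$ with $|2j/N-1|\le\epsilon$ can be written as $j=n\Lambda'(\lambda)$ with $\lambda\in[-\lambda_0,\lambda_0]$. Cauchy's formula gives
\[
\frac{b_j\binom Nje^{j\lambda}}{g(e^\lambda)^n}
=\frac1{2\pi}\int_{-\pi}^\pi\Bigl(\frac{g(e^{\lambda+i\vartheta})}{g(e^\lambda)}\Bigr)^ne^{-ij\vartheta}\,d\vartheta
=\frac{1+o(1)}{\sqrt{2\pi n\Lambda''(\lambda)}},
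\]
uniformly in these $j$. For the last step, put $\vartheta=t/\sqrt n$. The integrand is bounded by $e^{-c_1t^2}$, and for bounded $t$ it equals $\exp(-\Lambda''(\lambda)t^2/2+O(n^{-1/2}))$ uniformly in $\lambda$. So these $b_j$ are positive for large $n$, and \eqref{eq:tail} gives
\[
\sum_j\max\{-b_j,0\}\le(N+1)^2e^{-c_0\epsilon^2N}\le e^{-\kappa'N},\qquad\kappa'=c_0\epsilon^2/2 .
\]

Let $Z=\sum_jb_j=\frac{N+1}2\int_{-1}^1P^n$. Since $n$ is even and $P(z)=1+O(z^2)$, the integral is at least a constant times $n^{-1/2}$. Thus $Z\ge1$ for large $n$, and $F_n'=(N+1)P^n/(2Z)$ satisfies the stated bound. The Bernstein coefficients of $F_n$ are $\psi_i=Z^{-1}\sum_{j<i}b_j$. Both $\psi_i$ and $1-\psi_i=Z^{-1}\sum_{j\ge i}b_j$ are at least $-e^{-\kappa'N}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Choose $c'\in(c,K)$ and apply Lemma~\ref{lem:peak} with $c'$. Let $n$ be the largest even integer with $N+1=nd+1\le R$, so that $N\ge R-2d$. Since $F_n(-1)=0$ and $F_n(1)=1$, integrating $F_n'$ gives
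\[
|F_n(z)-\ind\{z>0\}|\le(N+1)e^{-c'N}\le e^{-cR}\qquad(z\in E)
\]
for large $R$. The Bernstein coefficients of degree $R$ of $F_n$ are convex combinations of those of degree $N+1$; this amounts to using $N+1$ of the votes, chosen at random. They lie in $[-e^{-\kappa R},1+e^{-\kappa R}]$ with $\kappa=\kappa'/2$. Lemma~\ref{lem:rule} concludes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:panel}}\label{app:panel}

The panel model contains the pool model. So the upper limit is at most $\KF(\gamma)$, and by Proposition~\ref{prop:compare} it suffices to achieve the exponent $(1-o(1))\KF(\gamma)$. Write $Q_+=Q_{[\gamma,1]}$.

\emph{Step 1: a sufficient condition.}
Suppose that a peak polynomial $P_1$ of order $d_1$ satisfies, for some $c_*>0$,
\begin{equation}\label{eq:panel}
\frac1{d_1}\ln|P_1|\le Q_+-c_*\qquad\text{on }\C .
\end{equation}
Build $F_n$ from $P_1$ as in Lemma~\ref{lem:powers}, with coefficients $\psi_j$ and $N=nd_1$. Let $\Phi(z_1,\dots,z_{N+1})$ be the expectation of $\psi_B$, where $B$ is a sum of independent $\operatorname{Bernoulli}((1+z_r)/2)$ variables. This function is symmetric, is affine in each variable, and equals $F_n$ on the diagonal. Consequently, its values at the vertices of $[\gamma,1]^{N+1}$ are the Bernstein coefficients of $F_n$ on $[\gamma,1]$, and its other values on this box are convex combinations of them.

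The last of these coefficients is $F_n(1)=1$. Consecutive ones differ by $(1-\gamma)/(N+1)$ times a Bernstein coefficient of $F_n'$ on $[\gamma,1]$. By Lemmas~\ref{lem:cauchy} and~\ref{lem:powers} and by \eqref{eq:panel},
\[
|\Phi-1|\le(N+1)^2e^{-c_*N}\qquad\text{on }[\gamma,1]^{N+1}.
\]
Since $P_1$ is even, the same bound holds for $|\Phi|$ on $[-1,-\gamma]^{N+1}$. Choose $n$ as in the proof of Theorem~\ref{thm:main}(b), and apply the rule $\delta/2+(1-\delta)\psi_j$ to $N+1$ randomly chosen votes. In the panel model, its error on every item is within $e^{-c_*R+o(R)}$ of $\delta/2$. By Lemma~\ref{lem:reduction}(i), it achieves the exponent $c_*$.

\emph{Step 2: construction of $P_1$.}
Fix a rational $\theta\in(0,1)$, and put $M=6/\sqrt\theta$ and $c=(1-\theta)\KF(\gamma)$. Take $\gamma$ so small that $M\gamma\le1$ and $c\le2\gamma^2$. Let $P$ be given by Lemma~\ref{lem:peak}, and put $V=d^{-1}\ln|P|$. For suitable positive integers $m,l$, the polynomial $P_1=P^m(1-z^2)^l$ and the order $d_1=md+2l$ satisfy
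\[
V_1:=\frac1{d_1}\ln|P_1|=(1-\theta)V+\frac\theta2\ln|1-z^2| .
\]
By \eqref{eq:Q}, $P_1$ is a peak polynomial. We bound $V_1-Q_+$, using $V\le Q\le Q_{[0,1]}\le Q_+$.

Suppose first that $|z|\ge M\gamma$. Since $|1+z|\le|1-z|+2|z|$, we have $|1-z^2|+|z|^2\le(|z|+|1-z|)^2$. Hence
\[
V_1-Q_+\le\theta\Bigl(\frac12\ln|1-z^2|-Q_{[0,1]}\Bigr)\le-\frac{\theta|z|^2}{2(1+2|z|)^2}\le-\frac{\theta M^2\gamma^2}{18}=-2\gamma^2\le-c .
\]

Suppose now that $z=\gamma\zeta$ with $|\zeta|\le M$. By \eqref{eq:Q}, $V_1-Q_+\le(1-\theta)(V-Q_+)$ and $V\le M^2\gamma^2/2$. If $Q_+(z)\ge(M^2/2+2)\gamma^2$, then $V-Q_+\le-c$. Otherwise, the inequality
\[
e^{Q_+(z)}\ge\frac{|z-\gamma|+1-\Re z}{1-\gamma}\ge1+\gamma\bigl(|\zeta-1|-\Re(\zeta-1)\bigr)
\]
shows that the distance from $\zeta$ to $[1,M]$ tends to $0$ uniformly as $\gamma\to0$. Let $G$ be the Green function of $\C\setminus[1,M]$ with pole at infinity. The subharmonic function $\zeta\mapsto V(\gamma\zeta)+c$ is at most $0$ on $[1,M]$. By \eqref{eq:Q}, it is at most $C_M\gamma^2$ on the ellipse $\{G=1\}$, where $C_M$ depends only on $M$. By the maximum principle, it is at most $C_M\gamma^2G(\zeta)$ inside the ellipse. This is $o(\gamma^2)$ at the points under consideration, so $V-Q_+\le-c+o(\gamma^2)$ there.

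Thus \eqref{eq:panel} holds with $c_*=(1-\theta)^2\KF(\gamma)-o(\gamma^2)$. Let $\gamma\to0$ and then $\theta\to0$. \qed

\section{Proof of Proposition~\ref{prop:accurate}}\label{app:accurate}

We add a small correction of low degree to Majority Vote. After discarding a random vote if necessary, assume that $R=2m+1$. The response of Majority Vote is $(1+W)/2$, where
\[
W(z)=C_m\int_0^z(1-t^2)^m\,dt,\qquad C_m=R\binom{2m}m4^{-m}\le R .
\]
For $|s|<1$ and $z=\sqrt{1-s}$, define
\[
G(s)=\frac{1-W(z)}z=\frac{C_m}{2\sqrt{1-s}}\int_0^s\frac{w^m}{\sqrt{1-w}}\,dw .
\]
This function is analytic, and $|G(s)|\le R|s|^m/(1-|s|)$.

Put $s_0=1-\gamma^2=e^{-2\KMV}$, and fix $\tau\in(0,1/2)$ with $s_0e^{\tau^2/4}<1$. On and inside the ellipse $s=\frac{s_0}2(1+\cos(\vartheta+i\tau))$, $\vartheta\in\R$, we have $|s|\le s_0\cosh^2(\tau/2)\le s_0e^{\tau^2/4}$. If a function is analytic and bounded by $L$ there, its Chebyshev series on $[0,s_0]$ truncated at degree $l$ has error at most $2Le^{-l\tau}/(e^\tau-1)$ \citep[Theorem~8.2]{trefethen}. Let $T$ be the truncation for $G$ at degree $l=\lceil\tau m\rceil$. Then
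\[
|G-T|\le C_{\gamma,\tau}\,R\,s_0^m\,e^{-3m\tau^2/4}\qquad\text{on }[0,s_0].
\]
The odd polynomial $\chi(z)=zT(1-z^2)$ has degree at most $R$. For large $R$, the polynomial $F=(1+W+\chi)/2$ therefore satisfies
\[
|F(z)-\ind\{z>0\}|\le\tfrac12e^{-(\KMV+\tau^2/4)R}\qquad(z\in E).
\]

It remains to bound the Bernstein coefficients of $\chi$. Each Chebyshev coefficient of $G$ is at most $2Rs_0^m/\gamma^2$ in absolute value. By the three-term recurrence, the absolute values of the monomial coefficients of $\chi$ then sum to at most $C_\gamma^{\,l+1}Rs_0^m$, where $C_\gamma$ does not depend on $\tau$. A monomial $z^i$ with $i\le R$ is the expected product of $i$ distinct $\pm1$-valued votes, so its Bernstein coefficients lie in $[-1,1]$. Hence those of $\chi$ are at most $C_\gamma^{\,l+1}Rs_0^m$ in absolute value.

Since $\kappa<\KMV$, we can choose $\tau$ so small that this bound is at most $\delta:=\frac12e^{-\kappa R}$ for large $R$. The Bernstein coefficients of $F$ then lie in $[-\delta,1+\delta]$. Lemmas~\ref{lem:rule} and~\ref{lem:reduction}(i) give the result with $c=\KMV+\tau^2/4$. \qed

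\end{document}
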